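\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\begin{trivlist}\item[\hskip\labelsep{\bfseries #1}]}{\hspace*{\fill}$\square$\end{trivlist}}
\newcommand{\Cm}{C_{\min}}
\newcommand{\fm}{\phi_{\min}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{\textbf{Optimality or Strict Fej\'{e}r Monotonicity: A Critical Budget for the Superiorization of Projection Methods}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Censor and Zaslavski proved that the superiorized dynamic string-averaging projection method either converges to a constrained minimizer or is eventually strictly Fej\'{e}r monotone with respect to a set of minimizers. They asked how to tell in advance which alternative will occur.

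We answer this question for small step-sizes in terms of their sum, which we call the budget. For a differentiable objective function there is a critical budget, given by an integral along a projected gradient trajectory. Below it the second alternative holds. Above it the limit is an exact minimizer, under a stability condition that we characterize in finite dimensions. For nonsmooth functions there are two thresholds, and the gap between them cannot be closed. We also find the optimal decay exponent of the step-sizes under H\"{o}lder-type assumptions, and show that the customary geometric step-sizes solve every solvable linear program when their ratio is close enough to one. The two alternatives themselves remain valid, for the weak limit, without any regularity of the constraints.
\end{abstract}

\textbf{Keywords} Constrained minimization, dynamic string-averaging projections, error bounds, strict Fej\'{e}r monotonicity, subgradient flow, summable step-sizes, superiorization.

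\textbf{2020 Mathematics Subject Classification (MSC)} 90C25, 65K10, 47J25, 34G25.

\section{Introduction}

\textbf{The two alternatives of superiorization}. A superiorized algorithm alternates the steps of a feasibility-seeking method with short moves that are meant to lower an objective function. The lengths of these moves are summable. This preserves convergence to a feasible point, but it excludes the usual convergence proofs for subgradient methods, which need a divergent series of step-sizes. Accordingly, the limit is not expected to be optimal.

Censor and Zaslavski \cite[Theorem 4.1]{cz15} described what happens for the dynamic string-averaging projection (DSAP) method with boundedly regular constraints. Either (a) the limit is a constrained minimizer, or (b) it is not, and the iterates are eventually strictly Fej\'{e}r monotone with respect to any set of minimizers around which the objective function is uniformly Lipschitz. Their theorem does not say which case occurs, and they posed the search for conditions that decide this beforehand as an open question \cite[Section 4]{cz15}. The issue is raised again in \cite[Section 4]{bcmww} and in \cite{bc26a}.

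\textbf{Contribution}. Our main result, Theorem \ref{thm:main}, contains the theorem of \cite{cz15} and decides between its cases. To the data and the initial point we attach two numbers $B_-\le B_+$, which coincide when the objective function is differentiable. Let $B$ be the sum of all step-sizes. If $B<B_-$ and the step-sizes are small, then (b) holds. If $B>B_+$ and each step-size is small compared with the sum of the remaining ones, then (a) holds, provided that the solution set has a stability property. Corollary \ref{cor:iff} shows in what sense this property is necessary. For semialgebraic problems whose constraints affect the optimal value, it means exactly that the objective function grows with some order $p<2$ away from the solution set.

Theorem \ref{thm:sharp} makes the requirement on the step-sizes explicit. If the growth has order $p<2$ and the constraints are H\"{o}lder regular with exponent $\theta<p$, then the fastest polynomial decay with which (a) can always be secured is
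\[
k^{-p(2-\theta)/(2(p-\theta))}.
\]
For every faster power there is a problem in $\mathbb{R}^3$ on which (b) holds for all initial points and all budgets. Corollary \ref{cor:poly} treats polyhedral problems with geometric step-sizes.

\textbf{Related work}. Barshad and Censor extended the theorem of \cite{cz15} to more general operators and removed its Lipschitz hypothesis, for sequences that converge in norm; see \cite[Theorem 5.4]{bc25} and \cite{bc26a}. Part (i) of Theorem \ref{thm:main} adapts the arguments of \cite{cz15,bc25} to weak convergence and is the least substantial of our results. Barshad, Censor, Moursi, Weames and Wolkowicz \cite[Lemma 4.1]{bcmww} excluded (a) when the initial point is close to a feasible point whose distance from the solution set exceeds the sum of the step-sizes. They also showed that avoiding this obstruction does not yield (a). A different pair of alternatives, comparing perturbed and unperturbed iterates, appears in \cite{bc26b}. String-averaging with nonsummable step-sizes is studied in \cite{cz14}.

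For the classical subgradient method, exact convergence with rapidly decaying step-sizes is known from Goffin \cite{goffin} for geometric step-sizes, and from Johnstone and Moulin \cite{jm} for H\"{o}lderian growth with exact projections onto the feasible set. Lemma \ref{lem:growth} is an induction of their type, and we claim no novelty for the rates in the case of a single constraint set. The use of regularity to absorb infeasibility follows Nedi\'{c} \cite{nedic}. Comparing a discrete scheme with a flow through their variational inequalities is a standard technique; see \cite{nsv}. Our stability property is modeled on the continuity of the settling time studied in \cite{bhat}.

\textbf{Paper structure}. Section \ref{sec:sm} states the problem, and Section \ref{sec:pre} introduces the DSAP method and the two thresholds. The superiorized algorithm and our results are presented in Section \ref{sec:alg}. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:conc} concludes the paper.

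\section{The Superiorization Methodology}\label{sec:sm}

Throughout, $X$ is a real Hilbert space, $C_1,\dots,C_m\subseteq X$ are closed convex sets, and $\phi:X\to\mathbb{R}$ is convex and continuous. We consider the problem
\begin{equation}\label{eq:cm}
\text{minimize }\{\phi(x)\mid x\in C\},\qquad C:=\bigcap_{i=1}^m C_i .
\end{equation}
Its solution set $\Cm$ is assumed to be nonempty, and its optimal value is denoted by $\fm$.

Superiorization approaches (\ref{eq:cm}) by perturbing an algorithm that only seeks a point of $C$, using projections onto the individual sets $C_i$. One can ask whether the perturbed algorithm still converges to a point of $C$, whether this point is at least as good as the unperturbed limit, and whether it belongs to $\Cm$. The first question is that of perturbation resilience \cite{cz13}. The second is the guarantee question of \cite{bcmww,bc26b}. The third separates the alternatives (a) and (b), and is our subject.

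\section{Preliminaries}\label{sec:pre}

For a nonempty closed convex set $E$, we write $d(x,E)$, $P_E$ and $N_E$ for the distance, the projection and the normal cone; see \cite{bc} for the standard facts of convex analysis used below. Put $P_i:=P_{C_i}$ and
\[
\rho(x):=\max_{1\le i\le m}d(x,C_i),\qquad D(x):=d(x,\Cm).
\]
A \emph{central ball} is a closed ball of positive radius whose center lies in $\Cm$. Both $P_C$ and $P_{\Cm}$ map each central ball into itself. Recall that $\partial\phi$ has nonempty values and is locally bounded, and that it is bounded on bounded sets whenever $\phi$ is.

The conditions in this section are assumed only where we say so.

\begin{condition}\label{c:reg}\textup{(Bounded regularity.)
For each central ball $U$ and each $\ep>0$ there is a $\delta>0$ such that $x\in U$ and $\rho(x)\le\delta$ imply $d(x,C)\le\ep$. The condition holds \emph{with exponent} $\theta\in\left]0,1\right]$ if for each $U$ there is a $\kappa>0$ with $d(x,C)\le\kappa\rho(x)^\theta$ on $U$.}
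\end{condition}

Bounded regularity is automatic in finite dimensions \cite{bb96}.

\begin{condition}\label{c:growth}\textup{(Growth of order less than two.)
The function $\phi$ is bounded on bounded sets, and for each central ball $U$ there are $\mu>0$ and $p\in\left[1,2\right[$ such that
\begin{equation}\label{eq:growth}
\phi(x)-\fm\ge\mu D(x)^p\quad\text{for all }x\in C\cap U.
\end{equation}
The condition holds \emph{with exponent} $p$ if the same $p$ serves for all $U$.}
\end{condition}

Fix $\Delta\in\left]0,1/m\right[$ and an integer $\bar q\ge m$. A \emph{string} is a vector $I=(i_1,\dots,i_l)$ with entries in $\{1,\dots,m\}$ and $1\le l\le\bar q$. A \emph{DSAP operator} has the form
\[
Q=\sum_{I\in\Omega}w(I)P_{i_l}\cdots P_{i_1},
\]
where $\Omega$ is a set of strings in which each of the indices $1,\dots,m$ occurs, and the weights $w(I)\ge\Delta$ sum to one. Such an operator is nonexpansive and fixes $C$ pointwise. A \emph{control} is a sequence $\{Q_k\}_{k=0}^\infty$ of DSAP operators, and the DSAP method is the iteration $x^{k+1}=Q_kx^k$. Under Condition \ref{c:reg} it converges in norm to a point of $C$ \cite[Theorem 12]{cz13}.

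The next result is \cite[Th\'{e}or\`{e}mes 3.1 and 3.2]{brezis}, applied to the sum of $\phi$ and the indicator function of $C$.

\begin{proposition}\label{prop:flow}
For each $x\in C$ there is a unique Lipschitz curve $u=u_x:\left[0,\infty\right[\to C$ with $u(0)=x$ and
\[
-u'(t)\in\partial\phi(u(t))+N_C(u(t))\quad\text{for almost all }t.
\]
For almost all $t$, the vector $-u'(t)$ is the element of least norm in this set. The function $\phi\circ u$ is nonincreasing.
\end{proposition}

Consequently, for almost all $t$, all $s\in\partial\phi(u(t))$ and all $z\in C$,
\begin{equation}\label{eq:evi}
\|u'(t)\|\le\|s\|,\qquad \langle u'(t),u(t)-z\rangle\le\phi(z)-\phi(u(t)).
\end{equation}
Taking $z\in\Cm$ and integrating, we see that $u$ never leaves a central ball that it has entered, and that $\phi(u(t))\to\fm$. Define
\[
T(x):=\inf\{t\ge0\mid u_x(t)\in\Cm\}\in[0,\infty].
\]
For $\delta>0$, let $g_-^\delta(x)$ and $g_+^\delta(x)$ be the infimum and the supremum of
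\[
\{\|s\|\mid s\in\partial\phi(y),\ \|y-x\|<\delta\}.
\]
These functions are semicontinuous, so their monotone limits $g_\pm:=\lim_{\delta\downarrow0}g_\pm^\delta$ are Borel functions.

\begin{definition}\textup{
The \emph{lower} and \emph{upper critical budgets} of $x\in C$ are
\begin{equation}\label{eq:crit}
B_\pm(x):=\int_0^{T(x)}g_\pm(u_x(t))\,dt\in[0,\infty].
\end{equation}}
\end{definition}

If $\phi$ is Fr\'{e}chet differentiable, then its gradient is continuous, and
\[
B_-(x)=B_+(x)=\int_0^{T(x)}\|\nabla\phi(u_x(t))\|\,dt .
\]

\begin{condition}\label{c:stab}\textup{(Stability.)
The space $X$ is finite-dimensional and, for each $\bar x\in\Cm$, we have $B_+(x)\to0$ as $x\to\bar x$ in $C$.}
\end{condition}

We record two estimates. First, assume Condition \ref{c:growth}, let $x\in C$ be interior to a central ball $U$, and let $L$ bound the norms of the subgradients on $U$. Before time $T(x)$, (\ref{eq:evi}) gives
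\[
\tfrac12\tfrac{d}{dt}D(u)^2=\langle u',u-P_{\Cm}u\rangle\le-\mu D(u)^p .
\]
Thus $D(u)^{2-p}$ decreases at a rate of at least $(2-p)\mu$, and
\begin{equation}\label{eq:upper}
T(x)\le\frac{D(x)^{2-p}}{(2-p)\mu},\qquad B_+(x)\le\frac{L\,D(x)^{2-p}}{(2-p)\mu}.
\end{equation}
In finite dimensions, Condition \ref{c:growth} therefore implies Condition \ref{c:stab}. Second, if $\phi(x^-)<\fm$ for some $x^-\in X$, then the subgradient inequality gives
\begin{equation}\label{eq:lower}
g_-(x)\ge\frac{\fm-\phi(x^-)}{\|x-x^-\|}\quad\text{for all }x\in C.
\end{equation}

\section{The Superiorized Dynamic String-Averaging Projection Algorithm and Its Budget}\label{sec:alg}

We study \cite[Algorithm 4.1]{cz15}, without its upper bounds on the individual step-sizes and on the number of inner steps.

\begin{algorithm}\label{alg}\textup{\textbf{The superiorized DSAP algorithm}}

\textup{\textbf{(0) Initialization}: Choose $y^0\in X$ and a control $\{Q_k\}_{k=0}^\infty$.}

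\textup{\textbf{(1) Iterative step}: Choose an integer $N_k\ge1$ and put $y^{k,0}:=y^k$.}

\textup{\textbf{(1.1) Inner loop}: For $n=0,\dots,N_k-1$, put $v^{k,n}:=0$ if $0\in\partial\phi(y^{k,n})$. Otherwise choose $s^{k,n}\in\partial\phi(y^{k,n})$ and put $v^{k,n}:=-s^{k,n}/\|s^{k,n}\|$. Set
\[
y^{k,n+1}:=y^{k,n}+\beta_{k,n}v^{k,n},
\]
where the step-sizes $\beta_{k,n}>0$ satisfy $\sum_{k=0}^\infty\sum_{n=0}^{N_k-1}\beta_{k,n}<\infty$.}

\textup{\textbf{(1.2) Feasibility step}: Put $z^k:=y^{k,N_k}$ and $y^{k+1}:=Q_kz^k$.}
\end{algorithm}

A sequence generated in this way, together with its inner iterates, is called a \emph{run}. We write
\[
b_k:=\sum_{n=0}^{N_k-1}\beta_{k,n},\qquad \tau_k:=\sum_{j=k}^\infty b_j,
\]
and call $\tau_0$ the \emph{budget} and $\sup_kb_k$ the \emph{mesh} of the run. A \emph{gauge} is a nondecreasing function $\gamma:\left]0,\infty\right[\to\left]0,\infty\right[$. A run is \emph{$\gamma$-fine} if $b_k\le\gamma(\tau_k)$ for all $k$.

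\begin{remark}\label{rem:alg}\mbox{}
\begin{enumerate}
\item \textup{Budget, mesh and fineness depend only on the step-sizes. For every gauge $\gamma$ and every $B>0$ there are $\gamma$-fine runs with budget $B$: take $\tau_0=B$ and $\tau_{k+1}=\tau_k-\min\{\tau_k/2,\gamma(\tau_k)\}$, which decreases to zero.}
\item \textup{The tail of a run from index $k$ is a run with budget $\tau_k$, for the shifted control. It is $\gamma$-fine if the original run is.}
\item \textup{We call a nonempty set $C_*\subseteq C$ \emph{admissible} for a run if the run converges in norm, or if $\phi$ is bounded on bounded sets, or if there are $r_0,\bar L>0$ such that
\begin{equation}\label{eq:lip}
|\phi(x)-\phi(y)|\le\bar L\|x-y\|\quad\text{whenever }x\in C_*,\ \|x-y\|\le r_0 .
\end{equation}
Singletons are always admissible. In \cite{cz15} both Condition \ref{c:reg} and (\ref{eq:lip}) are assumed, and $C_*\subseteq\Cm$.}
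\end{enumerate}
\end{remark}

Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $y^0\in X$ and a control, and consider the runs of Algorithm \ref{alg} with these data.

\textup{(i)} Every run converges weakly to a point $y^*\in C$, and it converges in norm under Condition \ref{c:reg}. Exactly one of the following occurs:
\begin{enumerate}
\item[\textup{(a)}] $y^*\in\Cm$;
\item[\textup{(b)}] $y^*\notin\Cm$, and for every admissible set $C_*$ with $\sup_{C_*}\phi<\phi(y^*)$ there are $k_0$ and $c_0\in\left]0,1\right[$ such that
\begin{equation}\label{eq:fejer}
\|y^{k+1}-x\|^2\le\|y^k-x\|^2-c_0b_k\quad\text{for all }x\in C_*,\ k\ge k_0 .
\end{equation}
\end{enumerate}

Now assume Condition \ref{c:reg}, let $\hat y$ be the limit of the unperturbed DSAP method started at $y^0$, and let $0<B<\infty$.

\textup{(ii)} If $B<B_-(\hat y)$, then there is an $h>0$ such that \textup{(b)} holds for every run with budget $B$ and mesh at most $h$.

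\textup{(iii)} If $B>B_+(\hat y)$, and Condition \ref{c:growth} or Condition \ref{c:stab} holds, then there is a gauge $\gamma$ such that \textup{(a)} holds for every $\gamma$-fine run with budget $B$.
\end{theorem}

For a nonzero linear function $\phi=\langle c,\cdot\rangle$, both thresholds equal $\|c\|T(\hat y)$. They can also be infinite. Suppose that $C$ is an affine subspace, $\nabla\phi$ is Lipschitz, $\inf_X\phi<\fm$ and $\hat y\notin\Cm$. Then $u_{\hat y}$ solves a differential equation with a Lipschitz right-hand side, so it never reaches an equilibrium. By (\ref{eq:lower}), $B_-(\hat y)=\infty$, and (ii) applies to every budget.

Between the thresholds, the step-sizes need not determine the outcome. Take $m=1$, $C=\{x\in\mathbb{R}^3\mid x_3=0\}$, $\phi(x)=|x_1|+|x_2|+x_3$ and $y^0=(1,0,0)$. Here $u(t)=(1-t,0,0)$ for $t\le1$, so $B_-=\sqrt2$ and $B_+=\sqrt3$. Let $\sqrt2<B<\sqrt3$. A run that uses the subgradients $(\pm1,0,1)$ keeps $x_2=0$ and is also a run for $|x_1|+x_3$, whose thresholds are both $\sqrt2$. If it is fine enough, it converges to the minimizer $0$, by (iii). A run that uses the subgradients $(\pm1,\pm1,1)$ changes $x_1$ by at most $B/\sqrt3<1$, so it is in case (b).

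The next theorem identifies the gauge under H\"{o}lder-type assumptions.

\begin{theorem}\label{thm:sharp}
Let $1\le p<2$, $0<\theta\le1$ and
\[
q:=\frac{p(2-\theta)}{\theta(2-p)} .
\]

\textup{(i)} Let Conditions \ref{c:reg} and \ref{c:growth} hold with exponents $\theta$ and $p$, and fix $y^0$ and a control. Then $B_+(\hat y)<\infty$. For each $B>B_+(\hat y)$ there is a $c>0$ such that every run with budget $B$ and
\begin{equation}\label{eq:rule}
b_k\le c\,\tau_k^{\,q}\quad\text{for all }k
\end{equation}
is in case \textup{(a)} and satisfies $\|y^k-y^*\|=O(\tau_k^{1/(2-p)})$.

\textup{(ii)} Let $\alpha>0$ satisfy $\alpha(q-1)>1$. There is a problem in $\mathbb{R}^3$ with $m=2$, satisfying Conditions \ref{c:reg} and \ref{c:growth} with exponents $\theta$ and $p$, that has the following property. If $N_k=1$, $Q_k=P_2P_1$, and $(k+1)^{1+\alpha}b_k$ stays between two positive constants, then the run is in case \textup{(b)}, whatever its initial point, budget and choice of subgradients.
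\end{theorem}

To compare the two parts, define step-sizes by $\tau_k=B(1+k/J)^{-\alpha}$, where $J\ge1$. Then $b_k$ has the order $k^{-1-\alpha}$, and the mean value theorem gives
\[
b_k\le\frac{\alpha B}{J}\Bigl(\frac{\tau_k}{B}\Bigr)^{1+1/\alpha}.
\]
If $\alpha(q-1)\le1$, then (\ref{eq:rule}) holds for all large $J$. If $\alpha(q-1)>1$, then part (ii) applies for all $B$ and $J$. Hence, whenever $q>1$, the exponent in (\ref{eq:rule}) cannot be lowered, and the critical value of $1+\alpha$ is
\[
\frac{q}{q-1}=\frac{p(2-\theta)}{2(p-\theta)} .
\]
The remaining case $q=1$ means $p=\theta=1$. It permits the geometric step-sizes suggested in \cite[Remark 4.1]{cz15}. For polyhedral data, which include the linear programs studied experimentally in \cite{linsup}, the mesh need not even be small.

\begin{corollary}\label{cor:poly}
Let $X$ be finite-dimensional, let the sets $C_i$ be polyhedra, and let $\phi$ be a maximum of finitely many affine functions. There are $c,\lambda>0$, depending only on these data, $\Delta$ and $\bar q$, such that every run with $D(y^0)\le\lambda\tau_0$ and $b_k\le c\tau_k$ for all $k$ is in case \textup{(a)} and satisfies $\|y^k-y^*\|\le3\lambda\tau_k$.

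In particular, suppose that $N_k\le N$ and that the successive step-sizes are $1,a,a^2,\dots$, where $0<a<1$. If $N(1-a)\le c$ and $(1-a)D(y^0)\le\lambda$, then the run converges linearly to a solution of \textup{(\ref{eq:cm})}.
\end{corollary}

Finally, we examine the extra hypothesis in Theorem \ref{thm:main}(iii). Call problem (\ref{eq:cm}) \emph{locally exact} if, for each $\bar x\in\Cm$ and each $B>0$, there are a neighborhood $V$ of $\bar x$ and a gauge $\gamma$ such that every $\gamma$-fine run with budget $B$ and $y^0\in V$ is in case (a).

\begin{corollary}\label{cor:iff}
Let $X$ be finite-dimensional.

\textup{(i)} If $\phi$ is differentiable, or if $\inf_X\phi<\fm$, then the problem is locally exact if and only if Condition \ref{c:stab} holds.

\textup{(ii)} If $\inf_X\phi<\fm$, and $C$ and $\phi$ are semialgebraic, then the problem is locally exact if and only if Condition \ref{c:growth} holds.
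\end{corollary}

\section{The Main Result: Deciding Between the Alternatives}\label{sec:proofs}

A run with small step-sizes passes through three stages. It first approaches $\hat y$ at almost no cost in budget (Lemma \ref{lem:start}). It then follows the curve $u_{\hat y}$, at the cost measured by (\ref{eq:crit}) (Lemmas \ref{lem:track} and \ref{lem:approach}). If some budget remains when it comes near $\Cm$, that remainder brings it to an exact minimizer (Lemmas \ref{lem:rec}--\ref{lem:finish}).

\subsection{Auxiliary results}

Put $\sigma:=\Delta/\bar q$. The constants obtained in this subsection do not depend on the control, so the lemmas can be applied to tails of runs.

\begin{lemma}\label{lem:basic}
For every DSAP operator $Q$, every $z\in X$ and every $x\in C$,
\begin{equation}\label{eq:Q}
\|Qz-x\|^2\le\|z-x\|^2-\sigma\rho(z)^2 .
\end{equation}
For every run and every $x\in C$,
\begin{align}
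\|y^{k+1}-x\|&\le\|y^k-x\|+b_k,\label{eq:qf}\\
\|y^{k+1}-x\|^2&\le\|y^k-x\|^2+2\sum_{n=0}^{N_k-1}\beta_{k,n}\langle v^{k,n},y^{k,n}-x\rangle+b_k^2-\sigma\rho(z^k)^2 .\label{eq:step}
\end{align}
\end{lemma}

\begin{proof}
For a string $(i_1,\dots,i_l)$, put $z_0:=z$, $z_j:=P_{i_j}z_{j-1}$ and $S:=\sum_{j=1}^l\|z_j-z_{j-1}\|^2$. Projections are firmly nonexpansive, so $\|z_l-x\|^2\le\|z-x\|^2-S$. Also, $d(z,C_{i_j})^2\le\|z-z_j\|^2\le\bar qS$ for each $j$. Some string of $Q$, of weight at least $\Delta$, contains an index $i$ with $d(z,C_i)=\rho(z)$. Convexity of the squared norm now yields (\ref{eq:Q}).

Every $y^{k,n}$ is within $b_k$ of both $y^k$ and $z^k$, which gives (\ref{eq:qf}). For (\ref{eq:step}), expand $\|y^{k,n+1}-x\|^2$, sum over $n$, and use $\sum_n\beta_{k,n}^2\le b_k^2$ and (\ref{eq:Q}).
\end{proof}

In particular, for each $\bar x\in\Cm$, a run lies in the central ball with center $\bar x$ and radius $\|y^0-\bar x\|+\tau_0$. We shall combine (\ref{eq:step}) with the subgradient inequality in the form
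\begin{equation}\label{eq:sub}
\langle v^{k,n},y^{k,n}-x\rangle\le\frac{\phi(x)-\phi(y^{k,n})}{\|s^{k,n}\|}\qquad(x\in X,\ v^{k,n}\ne0).
\end{equation}

\begin{lemma}\label{lem:eta}
Assume Condition \ref{c:reg}. Let $M>0$, and let $U$ be a bounded set that meets $C$. There is a positive nondecreasing function $\eta$ on $\left]0,\infty\right[$, with $\eta(b)\to0$ as $b\to0$, such that
\begin{equation}\label{eq:eta}
Mb\,(b+d(z,C))-\sigma\rho(z)^2\le b\,\eta(b)\quad\text{for all }z\in U,\ b>0 .
\end{equation}
If $d(\cdot,C)\le\kappa\rho^\theta$ on $U$, then $U$ need not be bounded, and we may take $\eta(b)=Mb+M\kappa(M\kappa b/\sigma)^{\theta/(2-\theta)}$.
\end{lemma}

\begin{proof}
Put $F_b(z):=Md(z,C)-\sigma\rho(z)^2/b$ and $\eta(b):=Mb+\sup_UF_b$. This function is positive and nondecreasing, and it satisfies (\ref{eq:eta}). Given $\ep>0$, take $\delta$ from Condition \ref{c:reg} for a central ball containing $U$. Where $\rho\le\delta$, we have $F_b\le M\ep$. On the rest of $U$, we have $F_b<0$ once $b$ is small. Thus $\eta(b)\to0$. Under the last hypothesis, $F_b(z)>0$ forces $\rho(z)^{2-\theta}<M\kappa b/\sigma$, and the stated formula follows from $F_b\le M\kappa\rho^\theta$.
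\end{proof}

\begin{lemma}\label{lem:start}
Assume Condition \ref{c:reg}. For each central ball $U$ and each $\ep>0$ there is an $h>0$ such that every run with $y^0\in U$ and mesh at most $h$ has an index $J$ with
\[
\|y^J-\hat y\|\le\ep,\qquad\tau_0-\tau_J\le\ep .
\]
Here $\hat y$ is the unperturbed limit for the same initial point and control. It satisfies $\hat y\in C\cap U$ and $D(\hat y)\le D(y^0)$.
\end{lemma}

\begin{proof}
Let $x^0=y^0$ and $x^{k+1}=Q_kx^k$. By (\ref{eq:Q}), the distance from $x^k$ to each point of $C$ is nonincreasing. This proves the last assertion, and also gives $\|\hat y-x^k\|\le2d(x^k,C)$.

Let $R$ be the radius of $U$, take $\delta$ from Condition \ref{c:reg} for $\ep/4$, and put $J_0:=\lceil R^2/(\sigma\delta^2)\rceil$. Since $\sigma\sum_k\rho(x^k)^2\le R^2$, some $J\le J_0$ has $\rho(x^J)\le\delta$. Hence $\|\hat y-x^J\|\le\ep/2$. Nonexpansivity gives $\|y^J-x^J\|\le\tau_0-\tau_J\le J_0h$, so $h:=\ep/(2J_0)$ suffices.
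\end{proof}

The next lemma is the central step.

\begin{lemma}\label{lem:track}
Assume Condition \ref{c:reg}. Let $x\in C$, $0<t_*<T(x)$ and $\ep>0$. Put $u:=u_x$, $\Gamma:=u([0,t_*])$ and $I_\pm:=\int_0^{t_*}g_\pm(u(t))\,dt$. There is an $h>0$ such that every run with $\|y^0-x\|\le h$ and mesh at most $h$ has at least one of the following properties:
\begin{enumerate}
\item[\textup{(A)}] for some $K$, $\ \|y^K-u(t_*)\|\le\ep$ and $I_--\ep\le\tau_0-\tau_K\le I_++\ep$;
\item[\textup{(B)}] $d(y^k,\Gamma)\le\ep$ for all $k$, and $\tau_0\le I_++\ep$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\Gamma$ is compact, and $\phi>\fm$ on it. Hence there is a $\delta_0>0$ such that, on $W:=\{y\mid d(y,\Gamma)<\delta_0\}$, the subgradients are bounded and $\phi-\fm$ is bounded away from zero. Since $\phi(y)-\fm\le\|s\|D(y)$ for $s\in\partial\phi(y)$, there are $0<\ell\le L$ with
\[
\ell\le\|s\|\le L\quad\text{for all }y\in W,\ s\in\partial\phi(y).
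\]
By (\ref{eq:evi}), $u$ is $L$-Lipschitz on $[0,t_*]$. By dominated convergence, we can choose $0<\delta<\min\{\delta_0,\ep\}$ such that $\int_0^{t_*}g_\pm^\delta(u(t))\,dt$ differs from $I_\pm$ by at most $\ep/2$. Take $\eta$ from Lemma \ref{lem:eta} for $W$ and $M:=1+6L/\ell$, and choose $h$ with
\begin{equation}\label{eq:h}
h+Lh/\ell<\delta/2,\qquad h^2+Lt_*\eta(h)\le\delta^2/4 .
\end{equation}

We construct times $0=t_0<t_1<\dots$ in $[0,t_*]$ such that, with $E_k:=\|y^k-u(t_k)\|$,
\begin{gather}
\int_0^{t_k}g_-^\delta(u(t))\,dt\le\tau_0-\tau_k\le\int_0^{t_k}g_+^\delta(u(t))\,dt,\label{eq:H1}\\
E_k^2\le h^2+(\tau_0-\tau_k)\eta(h).\label{eq:H2}
\end{gather}
Both relations hold for $k=0$. They imply $\tau_0-\tau_k\le Lt_*$, and so $E_k\le\delta/2$ by (\ref{eq:h}). The construction stops if $t_k>t_*-h/\ell$.

Suppose that it does not stop at $k$. All points $y^{k,n}$ lie in $W$, so we may define
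\[
a_k:=\sum_{n=0}^{N_k-1}\frac{\beta_{k,n}}{\|s^{k,n}\|}\le\frac{b_k}{\ell},\qquad t_{k+1}:=t_k+a_k\le t_* .
\]
For each $t\in[t_k,t_{k+1}]$ and each $n$, (\ref{eq:h}) gives $\|y^{k,n}-u(t)\|<\delta$. Thus $\|s^{k,n}\|$ lies between $g_-^\delta(u(t))$ and $g_+^\delta(u(t))$, and so does the weighted mean $b_k/a_k$ of these norms. Integration over $[t_k,t_{k+1}]$ proves (\ref{eq:H1}) for $k+1$.

For almost all such $t$, write $-u'(t)=s+\zeta$ with $s\in\partial\phi(u(t))$ and $\zeta\in N_C(u(t))$. Then $\|\zeta\|\le2L$ and $\langle\zeta,P_Cy^k-u(t)\rangle\le0$. Therefore,
\[
\tfrac12\tfrac{d}{dt}\|y^k-u(t)\|^2=\langle s+\zeta,y^k-u(t)\rangle\le\phi(y^k)-\phi(u(t))+2Ld(y^k,C).
\]
Put $\bar u:=u(t_{k+1})$. Since $\phi(u(t))\ge\phi(\bar u)$, integration gives
\begin{equation}\label{eq:cont}
\|y^k-\bar u\|^2\le E_k^2+2a_k\bigl(\phi(y^k)-\phi(\bar u)+2Ld(y^k,C)\bigr).
\end{equation}
On the other hand, $\phi(y^{k,n})\ge\phi(y^k)-Lb_k$. Hence (\ref{eq:step}) and (\ref{eq:sub}), applied at $\bar u\in C$, give
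\begin{equation}\label{eq:disc}
E_{k+1}^2\le\|y^k-\bar u\|^2+2a_k\bigl(\phi(\bar u)-\phi(y^k)+Lb_k\bigr)+b_k^2-\sigma\rho(z^k)^2 .
\end{equation}
The function values cancel when (\ref{eq:cont}) is inserted in (\ref{eq:disc}). Using $a_k\le b_k/\ell$, $d(y^k,C)\le d(z^k,C)+b_k$ and (\ref{eq:eta}), we obtain
\[
E_{k+1}^2\le E_k^2+Mb_k\bigl(b_k+d(z^k,C)\bigr)-\sigma\rho(z^k)^2\le E_k^2+b_k\eta(h).
\]
This proves (\ref{eq:H2}) for $k+1$.

If the construction never stops, then (\ref{eq:H1}) and $E_k\le\delta/2$ give (B). If it stops at $K$, then $L(t_*-t_K)<\delta/2<\ep/2$. Together with (\ref{eq:H1}) and $E_K\le\delta/2$, this gives (A).
\end{proof}

\begin{lemma}\label{lem:approach}
Assume Condition \ref{c:reg}. Let $x\in C$, $B_+(x)<B'<\infty$ and $r>0$. There is an $h>0$ such that every run with $\|y^0-x\|\le h$, mesh at most $h$ and budget at least $B'$ has an index $K$ with $D(y^K)\le r$ and $\tau_0-\tau_K\le B'$.
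\end{lemma}

\begin{proof}
If $x\in\Cm$, take $h=r$ and $K=0$. Otherwise, (\ref{eq:evi}) shows that $u_x$ has length at most $B_+(x)$. Hence $u_x(t)$ converges in norm as $t\uparrow T(x)$. Its limit belongs to $\Cm$, because $\phi(u_x(t))\to\fm$. Choose $0<t_*<T(x)$ with $D(u_x(t_*))\le r/2$, and apply Lemma \ref{lem:track} with $\ep<\min\{r/2,B'-B_+(x)\}$. Property (B) is excluded by $\tau_0\ge B'$, and property (A) gives the assertion.
\end{proof}

We turn to the last stage. The next two lemmas apply in either of the following settings.
\begin{enumerate}
\item[(S1)] Condition \ref{c:reg} holds, $\phi$ is bounded on bounded sets, and $U$ is a central ball on which (\ref{eq:growth}) holds for some $\mu\ge0$ and $p\in\left[1,2\right[$. The choice $\mu=0$ is always possible.
\item[(S2)] The data are as in Corollary \ref{cor:poly}, $U=X$ and $p=1$.
\end{enumerate}
Hoffman's theorem \cite{hoffman} bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining inequalities. In (S2), applied to $\Cm$ and to $C$, it gives (\ref{eq:growth}) with some $\mu>0$, and $d(\cdot,C)\le\kappa\rho$ on $X$. In both settings, let $L>0$ bound the norms of the subgradients on $U$. Then $\phi$ is $L$-Lipschitz on $U$.

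\begin{lemma}\label{lem:rec}
In \textup{(S1)} or \textup{(S2)} there is an $M>0$ such that, with $\eta$ from Lemma \ref{lem:eta}, every run lying in $U$ satisfies
\begin{equation}\label{eq:rec}
\|y^{k+1}-x\|^2\le\|y^k-x\|^2-\frac{2\mu}{L}\,b_kD(y^k)^p+b_k\eta(b_k)
\end{equation}
for all $k$ and all $x\in\Cm\cap U$.
\end{lemma}

\begin{proof}
Write $y=y^{k,n}$, $v=v^{k,n}$, $s=s^{k,n}$ and $e=d(y,C)$. We first show that, for a constant $A$ depending only on the problem and $U$,
\begin{equation}\label{eq:angle}
\langle v,y-x\rangle\le-\frac{\phi(P_Cy)-\fm}{L}+Ae .
\end{equation}
If $\phi(y)\ge\fm$, then $\langle v,y-x\rangle\le-(\phi(y)-\fm)/L$. Indeed, this follows from (\ref{eq:sub}) when $v\ne0$, and both sides vanish when $v=0$. Since $\phi(y)\ge\phi(P_Cy)-Le$, (\ref{eq:angle}) holds with $A=1$.

If $\phi(y)<\fm$, then both $\phi(P_Cy)-\fm$ and $\fm-\phi(y)$ are at most $Le$. It therefore suffices to bound $\langle v,y-x\rangle$ by a constant times $e$, and we may assume that $v\ne0$. In (S2), $\partial\phi$ takes only finitely many values, so $\|s\|\ge\ell$ for a fixed $\ell>0$. Then (\ref{eq:sub}) gives the bound $Le/\ell$. In (S1), let $R$ be the radius of $U$, and fix once and for all a point $x^-\in U$ with $2\omega:=\fm-\phi(x^-)>0$. Such a point exists if the present case ever occurs. If $Le\le\omega$, then $\phi(y)-\phi(x^-)\ge\omega$, so $\|s\|\ge\omega/(2R)$, and (\ref{eq:sub}) gives the bound $2RLe/\omega$. If $Le>\omega$, the same bound follows from $\langle v,y-x\rangle\le2R$. This proves (\ref{eq:angle}).

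Put $e_k:=b_k+d(z^k,C)$. Then $e\le e_k$ and $\|P_Cy-y^k\|\le2e_k$. If $\Lambda$ is a Lipschitz constant of $D^p$ on $U$, then (\ref{eq:growth}) and (\ref{eq:angle}) yield
\[
\langle v,y-x\rangle\le-\frac{\mu}{L}D(y^k)^p+\Bigl(A+\frac{2\mu\Lambda}{L}\Bigr)e_k .
\]
Insert this in (\ref{eq:step}), and use (\ref{eq:eta}) with $M:=1+2A+4\mu\Lambda/L$.
\end{proof}

\begin{lemma}\label{lem:growth}
In \textup{(S1)} or \textup{(S2)}, let $\mu>0$, take $\eta$ from Lemma \ref{lem:rec}, and put
\[
\lambda:=\frac{(2-p)\mu}{2L},\qquad\chi(t):=(\lambda t)^{1/(2-p)},\qquad\xi(t):=\tfrac12\chi(t/2).
\]
Suppose that a run lies in $U$, that $D(y^0)\le\chi(\tau_0)$, and that for all $k$
\begin{equation}\label{eq:fine}
b_k\le\min\{\tau_k/2,\ \xi(\tau_k)\},\qquad\eta(b_k)\le\frac{\mu}{L}\,\xi(\tau_k)^p .
\end{equation}
Then the run converges in norm to a point $y^*\in\Cm$, and
\[
\|y^k-y^*\|\le\Bigl(1+\sqrt{1+2/(2-p)}\Bigr)\chi(\tau_k)\quad\text{for all }k.
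\]
\end{lemma}

\begin{proof}
Write $D_k:=D(y^k)$. We prove $D_k\le\chi(\tau_k)$ by induction. If $D_k\le\xi(\tau_k)$, then (\ref{eq:qf}) and (\ref{eq:fine}) give
\[
D_{k+1}\le2\xi(\tau_k)=\chi(\tau_k/2)\le\chi(\tau_{k+1}).
\]
Otherwise, (\ref{eq:rec}) with $x=P_{\Cm}y^k$ gives $D_{k+1}^2\le D_k^2-(\mu/L)b_kD_k^p$. By concavity of $t\mapsto t^{(2-p)/2}$,
\[
D_{k+1}^{2-p}\le D_k^{2-p}+\frac{2-p}{2}D_k^{-p}(D_{k+1}^2-D_k^2)\le\lambda\tau_k-\lambda b_k=\lambda\tau_{k+1}.
\]
This completes the induction. Now fix $k$ and $x=P_{\Cm}y^k$. For $j\ge k$, summing (\ref{eq:rec}) gives
\[
\|y^j-x\|^2\le\chi(\tau_k)^2+\frac{\mu}{L}\tau_k\chi(\tau_k)^p=\Bigl(1+\frac{2}{2-p}\Bigr)\chi(\tau_k)^2 .
\]
Thus the run is a Cauchy sequence and satisfies the stated estimate. Its limit lies in $\Cm$ because $D_k\to0$.
\end{proof}

\begin{lemma}\label{lem:finish}
Assume Condition \ref{c:reg}, and Condition \ref{c:growth} or \ref{c:stab}. Let $U$ be a central ball and let $0<B_1\le B_2<\infty$. There are $r>0$ and a gauge $\gamma$ such that every $\gamma$-fine run lying in $U$, with $B_1\le\tau_0\le B_2$ and $D(y^0)\le r$, satisfies $D(y^k)\to0$.
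\end{lemma}

\begin{proof}
Under Condition \ref{c:growth}, apply Lemma \ref{lem:growth} with $r:=\chi(B_1)$ and
\[
\gamma(t):=\tfrac12\sup\bigl\{b>0\mid b\le\min\{t/2,\xi(t)\},\ \eta(b)\le(\mu/L)\xi(t)^p\bigr\}.
\]

Now assume Condition \ref{c:stab}. Lemma \ref{lem:rec} with $\mu=0$ provides a function $\eta$ such that, for runs lying in $U$,
\begin{equation}\label{eq:stay}
D(y^{k+1})^2\le D(y^k)^2+b_k\eta(b_k).
\end{equation}
Put $\ep_j:=2^{-j}B_1$ for $j\ge0$. By Condition \ref{c:stab} and compactness, there are positive numbers $r_j\to0$ such that $B_+<\ep_j/8$ on the compact set
\[
Z_j:=\{x\in C\cap U\mid D(x)\le r_j\}.
\]
We claim that for each $j$ there is an $h_j>0$ with the following property.
\begin{quote}
$(*)_j$ If a run lies in $U$, has mesh at most $h_j$, and satisfies $D(y^0)\le r_j$ and $3\ep_j/4\le\tau_0\le B_2$, then $D(y^k)\le r_{j+1}$ whenever $\tau_k\le\ep_{j+1}$.
\end{quote}
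For $x\in Z_j$, let $h(x)$ be given by Lemma \ref{lem:approach} with $B'=\ep_j/8$ and $r=r_{j+1}/2$. Cover $Z_j$ by finitely many open balls with centers $x_i\in Z_j$ and radii $h(x_i)/2$. Let $h'$ be the smallest of these radii and $\ep_j/8$. Choose $h_j\le h'$ so small that Lemma \ref{lem:start} applies with $\ep=h'$, and that $B_2\eta(h_j)\le r_{j+1}^2/2$.

Consider a run as in $(*)_j$. By Lemma \ref{lem:start}, $\hat y\in Z_j$, and after spending at most $\ep_j/8$ of its budget the run is within $h(x_i)$ of some $x_i$. Lemma \ref{lem:approach}, applied to the tail from that index, gives a $K$ with
\[
D(y^K)\le r_{j+1}/2,\qquad\tau_K\ge\tau_0-\ep_j/4\ge\ep_{j+1}.
\]
By (\ref{eq:stay}), $D(y^k)\le r_{j+1}$ for all $k\ge K$. Since $\tau_k$ is strictly decreasing, this proves $(*)_j$.

We may assume that $\{h_j\}$ is nonincreasing. Put $r:=r_0$, and define $\gamma(t):=h_0$ for $t>\ep_1$ and $\gamma(t):=h_j$ for $\ep_{j+1}<t\le\ep_j$, $j\ge1$. Take a run as in the statement. Let $k_0:=0$ and, for $j\ge1$, let $k_j$ be the first index with $\tau_{k_j}\le\ep_j$. The tail from $k_j$ has mesh at most $h_j$. We show that
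\[
\tau_{k_j}\ge3\ep_j/4\quad\text{and}\quad D(y^{k_j})\le r_j\quad\text{for all }j.
\]
This is true for $j=0$. If it is true for $j$, then $k_{j+1}>k_j$ and $\tau_{k_{j+1}}>\ep_{j+1}-h_j\ge3\ep_{j+1}/4$, while $(*)_j$ gives $D(y^{k_{j+1}})\le r_{j+1}$. Finally, (\ref{eq:qf}) yields $D(y^k)\le r_j+\ep_j$ for $k\ge k_j$ and $j\ge1$. Hence $D(y^k)\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
(i) By (\ref{eq:qf}), $\lim_k\|y^k-x\|$ exists for each $x\in C$. Since $\|z^k-y^k\|\le b_k\to0$, (\ref{eq:Q}) gives $\rho(z^k)\to0$, and so $\rho(y^k)\to0$. The function $\rho$ is weakly lower semicontinuous, so all weak cluster points of the run belong to $C$. By Opial's lemma (see \cite{bc}), these two facts imply weak convergence to a point $y^*\in C$. Under Condition \ref{c:reg} we have $d(y^k,C)\to0$. By (\ref{eq:qf}), $\|y^j-y^k\|\le2d(y^k,C)+\tau_k$ for $j\ge k$, so the convergence is then in norm.

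Suppose that $y^*\notin\Cm$. Let $C_*$ be as in (b), and put $\omega:=\sup_{C_*}\phi$ and $3\delta:=\phi(y^*)-\omega>0$. For $s^*\in\partial\phi(y^*)$ we have
\[
\phi(y^{k,n})\ge\phi(y^*)+\langle s^*,y^k-y^*\rangle-\|s^*\|b_k\ge\omega+2\delta
\]
for all large $k$ and all $n$. In particular, $v^{k,n}\ne0$ for these $k$. We claim that there is an $r>0$ such that, for all large $k$,
\begin{equation}\label{eq:r}
\langle v^{k,n},y^{k,n}-x\rangle\le-r\quad\text{for all }0\le n<N_k,\ x\in C_* .
\end{equation}
If the run converges in norm, or if $\phi$ is bounded on bounded sets, then $\|s^{k,n}\|\le L$ for some $L$ and all large $k$. In that case (\ref{eq:sub}) gives (\ref{eq:r}) with $r=2\delta/L$. If (\ref{eq:lip}) holds, take $r:=\min\{r_0,\delta/\bar L\}$. Then $\phi(x-rv^{k,n})\le\omega+\delta$, and (\ref{eq:sub}) at the point $x-rv^{k,n}$ gives (\ref{eq:r}). Once $b_k\le r$, (\ref{eq:step}) and (\ref{eq:r}) yield (\ref{eq:fejer}) with $c_0:=\min\{r,1/2\}$.

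(ii) Use the notation of Lemma \ref{lem:track} with $x=\hat y$. Choose $0<t_*<T(\hat y)$ such that $I_->B$, and then $\ep>0$ such that $I_--\ep>B$ and $\ep<\min_\Gamma D$. Let $h'$ be given by that lemma. By Lemma \ref{lem:start}, there is an $h\le h'$ such that every run with mesh at most $h$ has an iterate within $h'$ of $\hat y$. If the run has budget $B$, the tail from that iterate has budget at most $B$, so it cannot have property (A). By property (B), $d(y^*,\Gamma)\le\ep$. Hence $y^*\notin\Cm$, and (b) holds by part (i).

(iii) Put $3\ep:=B-B_+(\hat y)$, and let $U$ be a central ball that contains all runs from $y^0$ with budget $B$. Take $r$ and $\gamma_0$ from Lemma \ref{lem:finish} with $B_1=\ep$ and $B_2=B$. Take $h'\le\ep$ from Lemma \ref{lem:approach} with $x=\hat y$, $B'=B_+(\hat y)+\ep$ and this $r$. Finally, take $h\le h'$ from Lemma \ref{lem:start} with tolerance $h'$, and put $\gamma:=\min\{\gamma_0,h\}$.

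A $\gamma$-fine run with budget $B$ has an index $J$ with $\|y^J-\hat y\|\le h'$ and $\tau_J\ge B-\ep\ge B'$. It therefore has an index $K\ge J$ with $D(y^K)\le r$ and $\tau_K\ge B-\ep-B'=\ep$. Lemma \ref{lem:finish}, applied to the tail from $K$, gives $y^*\in\Cm$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
(i) The finiteness of $B_+(\hat y)$ follows from (\ref{eq:upper}). Under Condition \ref{c:growth}, the proof of Theorem \ref{thm:main}(iii) uses fineness only to secure $b_k\le h$ and (\ref{eq:fine}). In (\ref{eq:fine}), $\xi(t)$ is a constant multiple of $t^{1/(2-p)}$. By Lemma \ref{lem:eta}, $\eta(b)$ is at most a constant multiple of $b^{\theta/(2-\theta)}$ for $b\le B$. Since $\tau_k\le B$ and
\[
q\ge\frac1{2-p}\ge1,\qquad\frac{q\theta}{2-\theta}=\frac{p}{2-p},
\]
all these requirements follow from (\ref{eq:rule}) when $c$ is small. The rate is that of Lemma \ref{lem:growth}.

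(ii) Put $\nu:=(2-\theta)/\theta$, so that $q=\nu p/(2-p)$. Since $1+\alpha<\alpha q$, we can fix $\ep\in\left]0,1\right[$ with
\begin{equation}\label{eq:exps}
\frac{1+\alpha}{\nu}<\frac{\alpha(p-\ep)}{2-p}.
\end{equation}
In $\mathbb{R}^3$, with the convention $t^0=1$, define
\begin{gather*}
C_1:=\{x\mid x_3\ge|x_2|^{1/\theta}\},\qquad C_2:=\{x\mid x_1\ge0,\ x_2\ge0,\ x_3=0\},\\
\psi(x):=\max_{0\le t\le1}\bigl(t^{\ep}x_2-t^{p-1}x_1-t^p\bigr),\qquad\phi(x):=\max\{|x_1|^p,\psi(x)\}-2x_2 .
\end{gather*}
The function $\phi$ is finite and convex. On $C=\{(x_1,0,0)\mid x_1\ge0\}$ we have $\psi\le0$ and $\phi(x)=x_1^p$. Hence $\Cm=\{0\}$, and Condition \ref{c:growth} holds with exponent $p$. For any $x$, with $\rho=\rho(x)$, comparison with $P_2x$ gives $x_1\ge-\rho$ and $|x_3|\le\rho$. Comparison with $P_1x$ then gives $|x_2|\le\rho+(2\rho)^\theta$. Thus $d(x,C)\le3\rho+(2\rho)^\theta$, and Condition \ref{c:reg} holds with exponent $\theta$.

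The set $\partial\psi(x)$ is the convex hull of the vectors $(-t^{p-1},t^\ep,0)$ over the maximizing values of $t$. Therefore every $s\in\partial\phi(x)$ satisfies
\begin{equation}\label{eq:s1}
s_3=0,\qquad-2\le s_2\le-1,\qquad s_1\le px_1^{p-1}\ \text{ if }x_1>0 .
\end{equation}
Moreover,
\begin{equation}\label{eq:s2}
s_1<0\quad\text{if }\ 0\le x_1<1\ \text{ and }\ x_2>3x_1^{p-\ep}.
\end{equation}
To see this, choose $t\in\left]x_1,1\right]$ with $x_2>3t^{p-\ep}$. Then $\psi(x)\ge t^\ep x_2-2t^p>t^p>x_1^p$. So only $\psi$ is active in the maximum that defines $\phi$, and $t=0$ is not a maximizer in the definition of $\psi(x)$. This proves (\ref{eq:s2}).

Consider a run as in the statement. For $k\ge1$ we have $y^k=(\xi_k,\zeta_k,0)$ with $\xi_k,\zeta_k\ge0$. The run is bounded, so the vectors $s^k:=s^{k,0}$ satisfy $1\le\|s^k\|\le L$ for some $L$. For $x_2>0$, the projection $P_1$ maps $(x_1,x_2,0)$ to $(x_1,\zeta,\zeta^{1/\theta})$, where $\zeta>0$ solves
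\[
G(\zeta):=\zeta+\theta^{-1}\zeta^\nu=x_2 .
\]
Consequently, for $k\ge1$ and some $c_1>0$,
\begin{align}
\xi_{k+1}&=\max\{0,\ \xi_k-b_ks_1^k/\|s^k\|\},\label{eq:xi}\\
G(\zeta_{k+1})&\ge\zeta_k+b_k/L\ge\zeta_k+c_1k^{-1-\alpha}.\label{eq:zeta}
\end{align}
In particular, $\zeta_2>0$. Choose $0<c_2\le\zeta_2$ with $\theta^{-1}c_2^\nu\le c_1$. Then
\begin{equation}\label{eq:zlow}
\zeta_k\ge c_2k^{-(1+\alpha)/\nu}\quad\text{for all }k\ge2 .
\end{equation}
Indeed, this holds for $k=2$. If it holds for $k$, then (\ref{eq:zeta}) gives $G(\zeta_{k+1})\ge G(c_2k^{-(1+\alpha)/\nu})$, and $G$ is increasing.

Suppose that (a) holds, so that $\xi_k\to0$. If $\xi_k>0$, then (\ref{eq:s1}) and (\ref{eq:xi}) give $\xi_{k+1}\ge\xi_k\max\{0,1-pb_k\xi_k^{p-2}\}$. Since $t^{2-p}\ge t$ on $[0,1]$, it follows that
\[
\xi_{k+1}^{2-p}\ge\xi_k^{2-p}-pb_k .
\]
This is also true if $\xi_k=0$. Summation gives $\xi_k^{2-p}\le p\tau_k=O(k^{-\alpha})$. By (\ref{eq:exps}) and (\ref{eq:zlow}), we conclude that $\xi_k<1$ and $\zeta_k>3\xi_k^{p-\ep}$ for all large $k$. For these $k$, (\ref{eq:s2}) and (\ref{eq:xi}) imply $\xi_{k+1}>\xi_k\ge0$. This contradicts $\xi_k\to0$, so (b) holds.
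\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
Apply Lemma \ref{lem:growth} in setting (S2). Here $\chi$, $\xi$ and $\eta$ are linear functions, so (\ref{eq:fine}) follows from $b_k\le c\tau_k$ for a suitable $c>0$. Since $1+\sqrt3<3$, the first assertion follows. For the geometric step-sizes we have $\tau_0=1/(1-a)$, $\tau_k\le a^k/(1-a)$ and $b_k=(1-a^{N_k})\tau_k\le N(1-a)\tau_k$. This gives the second assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
(i) Assume Condition \ref{c:stab}, and let $\bar x\in\Cm$ and $B>0$. Apply Lemma \ref{lem:finish} with $B_1=B_2=B$ and the ball $U$ of radius $1+B$ around $\bar x$. The ball of radius $\min\{r,1\}$ around $\bar x$ then serves as $V$.

Conversely, let the problem be locally exact, and let $V$ and $\gamma$ correspond to $\bar x$ and $B$. For $y^0=x\in V\cap C$ we have $\hat y=x$. If $B_-(x)>B$, take $h$ from Theorem \ref{thm:main}(ii). A $\min\{\gamma,h\}$-fine run from $x$ with budget $B$, which exists by Remark \ref{rem:alg}, would then be in both cases (a) and (b). Hence $B_-\le B$ on $V\cap C$. As $B$ is arbitrary, $B_-(x)\to0$ as $x\to\bar x$ in $C$. If $\phi$ is differentiable, then $B_+=B_-$. If $\inf_X\phi<\fm$, then by (\ref{eq:lower}) each central ball $U$ has constants $0<\ell\le L$ with
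\begin{equation}\label{eq:comp}
\ell T\le B_-\le B_+\le LT\quad\text{on }C\cap U.
\end{equation}
In both situations Condition \ref{c:stab} follows.

(ii) Condition \ref{c:growth} implies Condition \ref{c:stab} by (\ref{eq:upper}), so it remains to prove the converse. Assume Condition \ref{c:stab}, and let $U$ be a central ball. If $C\cap U\subseteq\Cm$, there is nothing to prove. Otherwise,
\[
f(r):=\min\{\phi(x)-\fm\mid x\in C\cap U,\ D(x)=r\}
\]
is defined and positive for all small $r>0$. It is semialgebraic by the Tarski--Seidenberg theorem. By (\ref{eq:comp}) and compactness, $T(x)\to0$ uniformly as $D(x)\to0$ in $C\cap U$. Integrating (\ref{eq:evi}) with $z=x$ over $[0,T(x)]$ gives
\[
D(x)^2\le\|u_x(T(x))-x\|^2\le2T(x)\bigl(\phi(x)-\fm\bigr).
\]
Thus $f(r)/r^2\to\infty$ as $r\downarrow0$. A positive semialgebraic function of one variable satisfies $f(r)=cr^p(1+o(1))$ as $r\downarrow0$, for some $c>0$ and rational $p$; see \cite{dm}. We obtain $p<2$, and $p\ge1$ because $\phi$ is Lipschitz on $U$. This proves (\ref{eq:growth}) where $D(x)$ is small. On the rest of $C\cap U$ it follows by compactness, after decreasing $\mu$.
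\end{proof}

\section{Conclusions}\label{sec:conc}

For sufficiently fine step-sizes, the choice between optimality and strict Fej\'{e}r monotonicity is governed by quantities that are determined before the superiorized algorithm is run. One compares the sum of the step-sizes with the critical budgets (\ref{eq:crit}) of the unperturbed limit. Summability by itself does not prevent exact minimization. Under growth of order less than two a finite budget suffices, and the order of growth and the regularity of the constraints together determine how fast it may be spent.

Some questions remain. We have not treated a budget exactly equal to a threshold, and the constants $h$ and $c$ depend on regularity and growth constants that may be hard to estimate in practice. It would also be interesting to find critical budgets for the inconsistent problems of \cite{bc25} and for the more general operators of \cite{bc26a}.

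\end{document}
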